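# EXTREMAL INDICES, MAXIMAL CORRELATION, AND SHARP MIXING RATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how strongly the extremes of a stationary sequence can cluster when its strong mixing and maximal correlation coefficients are bounded by given non-increasing sequences $a_k>0$ and $r_k$, with $\lim r_k<1$. If $\sum r_k/k$ converges, the extremal index is bounded away from zero whenever it exists. If the series diverges, the index can be zero however fast $a_k$ decreases. In that case the least possible probability that $n$ observations exceed a level of tail probability $1/n$ is $\exp\{-(1+o(1))\sum_{k\le N_n}\gamma(r_k)/k\}$. Here $N_n$ is an explicit horizon and $\gamma$ is the inverse of $b\mapsto\Gamma((1+b)/2)^2/\Gamma(b)$ on $[0,1]$. The same Gamma ratio gives the critical exponent in a second Borel–Cantelli lemma for non-stationary events, and the critical order of moments of hitting times. In particular, a positive extremal index correctly predicts mean hitting times if the limiting maximal correlation is less than $\pi/4$, and this constant is optimal.

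**Keywords.** Extremal Index; Maximal Correlation; Mixing; Hitting Times; Hilbert's Inequality.

## 1 Introduction

Dependence can make the large values of a stationary sequence arrive in clusters, and so delay the first of them. The *extremal index* $\theta$ measures this delay. High levels are reached about $1/\theta$ times later than under independence, and if $\theta=0$ the marginal distribution does not even predict the time scale.

Roberts, Rosenthal, Segers and Sousa (2006) raised the question of what the mixing properties of a stationary process say about $\theta$. Motivated by the slow exploration of tails in MCMC, they studied Markov chains. They showed that $\theta>0$ under geometric ergodicity and a condition on the drift function, and that $\theta=0$ for random walk Metropolis chains with long-tailed targets. We treat general stationary sequences, in terms of the classical mixing coefficients $\alpha(k)$, $\beta(k)$ and $\rho(k)$.

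The answer is governed by the function
$$R(b)=\frac{\Gamma((1+b)/2)^2}{\Gamma(b)}.$$
Let $\gamma$ be its inverse on $[0,1]$. Suppose that $\alpha(k)\le a_k$ and $\rho(k)\le r_k$, where both bounds are non-increasing, $a_k>0$ and $\lim r_k<1$. Put
$$S(n)=\sum_{k=1}^n\frac{\gamma(r_k)}{k},\qquad N_n=n\wedge\min\{k\ge1: k\,\mathrm e^{-S(k)}\ge n a_k\}. \tag{1.1}$$
Our main result, Theorem 5.1, shows that if $\sum r_k/k=\infty$, then
$$\inf \Pr[\max(X_1,\dots,X_n)>u]=\exp\{-(1+o(1))S(N_n)\}. \tag{1.2}$$
The infimum is over all such sequences and all levels with $\Pr[X_1>u]=1/n$. The formula remains true if $\alpha$ is replaced by $\beta$. It follows that such bounds force a positive extremal index if and only if $\sum r_k/k<\infty$.

The function $R$ also settles two related questions. Suppose that the maximal correlation between past and future, across some fixed gap, is at most $r\in(0,1)$. The equation $R(b)=r$ has two roots. The smaller root gives the critical exponent $\kappa$ above which $\sum\Pr(A_i)^\kappa=\infty$ forces infinitely many events $A_i$ to occur; this needs no stationarity. For stationary sequences, the larger root gives the critical order of moments of hitting times. Since $R(2)=\pi/4$, this identifies the range of $r$ in which $1/\theta$ is guaranteed to describe the *mean* delay.

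The condition $\sum\rho(k)/k<\infty$ is that of Ibragimov's (1975) central limit theorem, where it is known to be sharp (Bradley, 1987). Its sufficiency for $\theta>0$ follows easily from known variance bounds and the second moment method. For $\rho$-mixing sequences, the variance bound of Peligrad (1987, Lemma 1), recently refined by Matsui (2026), leads in this way to an exponent $(\log2)^{-1}\sum r_k/k$. The true exponent turns out to be $\pi^{-1}\sum r_k/k$. Strongly mixing sequences with $\theta=0$ appear in Asmussen (1998), Roberts *et al.* (2006) and Doukhan *et al.* (2015). Lower bounds for unions under $\alpha$- and $\varphi$-mixing are given by Panraksa (2026). To our knowledge, the necessity of Ibragimov's condition for extremes, formula (1.2) and both critical exponents are new.

The main idea is to correlate the time since the last exceedance with the time until the next one. This bounds a Hankel form built from the return time distribution, and $R$ arises as the best constant in an inequality of Hilbert's type. Hankel forms play a similar role for linear prediction in the theory originating with Helson and Szegő (1960).

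Section 2 fixes notation. Section 3 constructs the most strongly clustered sequences, and section 4 proves the matching lower bounds. Section 5 brings in the second mixing rate and proves (1.2). Section 6 treats hitting times.

## 2 Preliminaries

**Extremes of stationary processes.** Let $\{X_n:n\in\mathbb Z\}$ be strictly stationary with marginal distribution function $F$, and let $M_n=\max(X_1,\dots,X_n)$. Following Leadbetter (1983), the extremal index is $\theta$ if for each $\tau>0$ there are levels $u_n$ with $n\{1-F(u_n)\}\to\tau$ and $\Pr[M_n\le u_n]\to\mathrm e^{-\theta\tau}$.

For a fixed level $u$ with $p=1-F(u)>0$, write
$$T=T(u)=\inf\{n\ge1:X_n>u\},\qquad P_n=\Pr[T\le n]=\Pr[M_n>u].$$
The return time distribution is described by
$$f(j)=\Pr[T=j\mid X_0>u],\qquad G(x)=\Pr[T>x\mid X_0>u].$$
Decomposing according to the last exceedance gives
$$P_n=p\sum_{x=0}^{n-1}G(x). \tag{2.1}$$

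**Mixing coefficients.** The *maximal correlation* of two $\sigma$-fields is the supremum of the correlations of square-integrable random variables measurable with respect to them. Consider the past $(X_j)_{j\le0}$ and the future $(X_j)_{j\ge k}$, where $k\ge1$.

- $\rho(k)$ is their maximal correlation, and $\rho_\infty=\lim\rho(k)$.
- $\alpha(k)$ is the supremum of $|\Pr(A\cap B)-\Pr(A)\Pr(B)|$ over past events $A$ and future events $B$.
- $\beta(k)\ge\alpha(k)$ is the total variation distance between their joint law and the product of their laws.

If $U$ and $V$ are measurable with respect to $\sigma$-fields with maximal correlation at most $r$, then
$$\mathrm E[UV]\le r\|U\|_2\|V\|_2+\mathrm E[U]\,\mathrm E[V]. \tag{2.2}$$
If each variable vanishes outside an event of probability at most $P$, the last term is at most $P\|U\|_2\|V\|_2$.

We use the theorem of Csáki and Fischer (1963); see also Bradley (2005). For independent pairs $(U_i,V_i)$, the maximal correlation of $(U_i)_i$ and $(V_i)_i$ is the supremum of the maximal correlations of the pairs.

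**Rates.** For $b>0$, Euler's integrals give
$$R(b)=b\int_0^1\{t(1-t)\}^{(b-1)/2}\mathrm dt=b\int_0^\infty\frac{t^{(b-1)/2}}{(1+t)^{b+1}}\,\mathrm dt. \tag{2.3}$$
Put $R(0)=0$. Since $\Gamma'/\Gamma$ is increasing, $R$ increases from $0$ to $1$ on $[0,1]$ and decreases on $[1,\infty)$, with limit $0$. Its inverse $\gamma:[0,1]\to[0,1]$ satisfies $\gamma(r)\sim r/\pi$ as $r\to0$.

A *rate* is a non-increasing sequence $\{r_k\}$ in $[0,1]$ with limit $r_\infty<1$. Define $S$ by (1.1). If $r_\infty>0$, then $S(n)\ge\gamma(r_\infty)\log n$ and $S(n)\sim\gamma(r_\infty)\log n$. If $r_\infty=0$, then for every $\varepsilon>0$,
$$\Big|S(n)-\frac1\pi\sum_{k\le n}\frac{r_k}k\Big|\le\varepsilon S(n)+O(1). \tag{2.4}$$
In particular, $S$ is bounded if and only if $\sum r_k/k<\infty$.

## 3 Mixing sequences with extremal index zero

Our examples are Poisson superpositions of random sets. Superpositions of null recurrent renewal sets are a known source of slowly growing maxima (Samorodnitsky, 2004; Lacaux and Samorodnitsky, 2016). The task here is to control maximal correlations with the best constant.

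A *cluster measure* is a shift-invariant measure $\nu$ on non-empty sets $K\subset\mathbb Z$ with $\nu(0\in K)=1$. Put
$$w_\nu(n)=\nu(K\cap[1,n]\ne\emptyset).$$
As in (2.1), the increments of $w_\nu$ are non-increasing, and hence so is $w_\nu(n)/n$. Let $\rho_\nu(k)$ be the least $r$ such that
$$\int g(K\cap I)\,h(K\cap J)\,\mathrm d\nu\le r\,\|g(K\cap I)\|_{L^2(\nu)}\|h(K\cap J)\|_{L^2(\nu)} \tag{3.1}$$
for all finite $I\subset(-\infty,0]$ and $J\subset[k,\infty)$ and all $g,h\ge0$ with $g(\emptyset)=h(\emptyset)=0$.

Given a measurable family $\{\nu_v:v>0\}$ of cluster measures, let $\{(v_i,K_i)\}$ be a Poisson process with intensity $\mathrm dv\,\nu_v(\mathrm dK)$, and set
$$X_t=\max\{1/v_i:t\in K_i\}. \tag{3.2}$$
This sequence is stationary, and
$$\Pr[M_n\le u]=\exp\Big\{-\int_0^{1/u}w_{\nu_v}(n)\,\mathrm dv\Big\},\qquad u>0. \tag{3.3}$$
Its margins are unit Fréchet, that is, $F(u)=\mathrm e^{-1/u}$. It is max-stable if $\nu_v$ does not depend on $v$.

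The first lemma uses a standard tensorization argument; compare Chang and Chen (2024).

**LEMMA 3.1.** *The sequence (3.2) satisfies $\rho(k)\le\sup_v\rho_{\nu_v}(k)$.*

*Proof.* Call the supremum $r$. By approximation in $L^2$, it suffices to consider bounded functions of $(X_t)_{t\in I}$ and $(X_t)_{t\in J}$, with $I,J$ as in (3.1).

Keep only the points with $v\le v_0$ whose set meets $I\cup J$. Let $\mu$ be the image of their intensity under $(v,K)\mapsto(\mathbf 1(t\in K)/v)_{t\in I\cup J}$. Its mass $\lambda$ is finite. Let $g$ and $h$ be functions of the $I$- and $J$-coordinates which vanish at the zero vector. By (3.1) and the Cauchy–Schwarz inequality in $v$,
$$\int|gh|\,\mathrm d\mu\le r\|g\|_{L^2(\mu)}\|h\|_{L^2(\mu)}.$$

For an integer $m>\lambda$, consider the probability law $\mu/m+(1-\lambda/m)\delta_0$. Under this law, $|\operatorname{Cov}(g,h)|\le(r+\lambda/m)\|g\|_2\|h\|_2$ and $\operatorname{Var}g\ge(1-\lambda/m)\|g\|_2^2$, and likewise for $h$. Subtracting constants does not change correlations. So the two groups of coordinates have maximal correlation at most $(r+\lambda/m)/(1-\lambda/m)$.

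By the Csáki–Fischer theorem, the same bound holds for the coordinatewise maximum of $m$ independent such vectors. As $m\to\infty$ and then $v_0\to\infty$, this maximum converges in total variation to $(X_t)_{t\in I\cup J}$. Covariances of bounded functions therefore converge. □

The second lemma is a version of Schur's test, the classical method for proving Hilbert's inequality (Hardy *et al.*, 1952, Chapter 9). For a set $K$ and a given $k\ge1$, put
$$B^-=\inf\{x\ge0:-x\in K\},\qquad B^+=\inf\{y\ge0:k+y\in K\}. \tag{3.4}$$
Since $\nu(B^-=x)\le1$, conditional expectations given $K\cap(-\infty,0]$ are well defined on $\{B^-<\infty\}$.

**LEMMA 3.2.** *Let $\nu$ be a cluster measure invariant under $K\mapsto-K$. Let $\psi$ be a positive function on $\{0,1,\dots\}$, and put $\psi(\infty)=0$. If*
$$\mathrm E_\nu[\psi(B^+)\mid K\cap(-\infty,0]]\le r\,\psi(B^-)\quad\text{on }\{B^-<\infty\},$$
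*then $\rho_\nu(k)\le r$.*

*Proof.* The reflection $t\mapsto k-t$ preserves $\nu$ and exchanges past and future. The integrand in (3.1) vanishes unless $B^-$ and $B^+$ are both finite. Integrating over that set,
$$\Big(\int gh\,\mathrm d\nu\Big)^2\le\int g^2\frac{\psi(B^+)}{\psi(B^-)}\mathrm d\nu\int h^2\frac{\psi(B^-)}{\psi(B^+)}\mathrm d\nu\le r^2\|g\|^2_{L^2(\nu)}\|h\|^2_{L^2(\nu)}.\qquad□$$

**THEOREM 3.3.** *For every rate $\{r_k\}$ and every $0<\varepsilon<1$ there are a cluster measure $\nu$ and a constant $C$ such that*
$$\rho_\nu(k)\le r_k,\qquad w_\nu(n)\le Cn\,\mathrm e^{-(1-\varepsilon)S(n)},\qquad k,n\ge1.$$
*Hence there is a stationary max-stable sequence with $\rho(k)\le r_k$ and $\Pr[M_n\le u]=\exp\{-w_\nu(n)/u\}$. If $\sum r_k/k=\infty$, its extremal index exists and is zero.*

*Proof.* The last two assertions follow from the first, Lemma 3.1 and (3.3).

*Case 1: $r_\infty>0$.* Let $b=\gamma(r_\infty)\in(0,1)$. Consider the distribution of Sibuya (1979) on the positive integers, with tail
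$$G(x)=\frac{\Gamma(x+1-b)}{\Gamma(1-b)\,x!}=\frac1{\Gamma(1-b)\Gamma(b)}\int_0^1t^{x-b}(1-t)^{b-1}\mathrm dt$$
and masses $f(j)=G(j-1)-G(j)$. Let $\nu$ be its stationary renewal measure. Thus, for $x,y\ge0$, the event that $-x$ and $1+y$ are consecutive points has mass $f(x+y+1)$, and on this event the other gaps are independent with law $f$. This is a reflection-invariant cluster measure, and
$$w_\nu(n)=\sum_{x<n}G(x)\sim n^{1-b}/\Gamma(2-b). \tag{3.5}$$
Since $S(n)\sim b\log n$, the bound on $w_\nu$ follows.

Put $s=(1+b)/2$ and $\psi(y)=\Gamma(y+s)/\{\Gamma(s)\,y!\}$, so that $\sum_y\psi(y)t^y=(1-t)^{-s}$. Then
$$\sum_{y\ge0}f(x+y+1)\psi(y)=\frac{\int_0^1t^{x-b}(1-t)^{s-1}\mathrm dt}{\Gamma(1-b)\Gamma(b)}
=R(b)\,G(x)\psi(x)\,\frac{\Gamma(x+1)^2}{\Gamma(x+s)\Gamma(x+2-s)}.$$
The last fraction is at most $1$, because $\Gamma$ is log-convex. Lemma 3.2 gives $\rho_\nu(k)\le\rho_\nu(1)\le R(b)=r_\infty\le r_k$.

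*Case 2: $r_\infty=0$.* The rate may drop abruptly, so we use sets in which small gaps cannot add up to a large distance. Fix integers $D\ge8$ and $\Lambda\ge2$, and put
$$\eta=4/D,\qquad m_j=(D\Lambda)^j,\qquad c=\{(1+\eta)(\pi+\sqrt\eta)\}^{-1}.$$
Let $c_j=(1-\eta)c\,r_{m_{j+1}}$ for $j\ge j_0$, and $c_j=0$ for $0\le j<j_0$. Let $Z_j$ take each integer value $z\in[m_j,\Lambda m_j)$ with probability $c_j/z$, and the value $\infty$ otherwise. The probability $q_j=\Pr[Z_j<\infty]$ lies between $c_j\log\Lambda$ and $c_j(1+\log\Lambda)$. Choose $j_0\ge1$ so large that $q_j\le\eta$ for all $j$.

We generate finite random sets $C_j$ from left to right, using independent draws. Let $C_0=\{0\}$. To generate $C_{j+1}$, generate a copy of $C_j$ and then draw $Z_j$. If $Z_j=\infty$, stop. Otherwise generate a second copy of $C_j$, starting at distance $Z_j$ to the right of the last point of the first copy. By induction, the law of the sequence of gaps is invariant under reversal, and
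$$\mathrm E|C_j|=\prod_{i<j}(1+q_i),\qquad\operatorname{diam}C_j\le2m_j/D. \tag{3.6}$$
For each $l$ we obtain a reflection-invariant cluster measure
$$\nu^{(l)}=\frac1{\mathrm E|C_l|}\sum_{t\in\mathbb Z}\Pr[C_l+t\in\cdot\,].$$

Fix $k$. We apply Lemma 3.2 to $\nu^{(l)}$ with $\psi(x)=(k+x)^{-1/2}$. Interrupt the generation of $C_l$ when a point has just been placed. The draw $Z_j$ is *pending* if this point lies in the first copy of $C_j$ within its copy of $C_{j+1}$. The gaps seen so far determine which draws are pending, and these draws are still independent with their original laws. The rest of the set consists of one new copy of $C_j$ for each finite pending $Z_j$, in increasing order of $j$. In particular, the next gap is the smallest pending draw.

Conditioning on $K\cap(-\infty,0]$, with last point $-x$, therefore adds only the information that every pending draw exceeds $x$. A pending $Z_j$ then equals a given $z>x$ with probability at most
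$$\frac{c_j}{(1-q_j)z}\le\frac{c\,r_{m_{j+1}}}z.$$

If $B^+<\infty$, the point $t=k+B^+$ lies in the copy that follows some pending draw $Z_j=z$. Then $t\ge\max(k,z-x)$. The points $-x$ and $t$ lie in the same copy of $C_{j+1}$, so (3.6) gives $k+x\le z+4m_j/D\le(1+\eta)z$. In particular $k\le m_{j+1}$, and so $r_{m_{j+1}}\le r_k$. Writing $s=k+x$, we obtain
$$\mathrm E_{\nu^{(l)}}[\psi(B^+)\mid K\cap(-\infty,0]]\le c\,r_k\sum_{z>x,\ z\ge s/(1+\eta),\ z\ge D}\frac1{z\sqrt{\max(k,z-x)}}.$$
For $z\ge s$, put $y=z-s+1\le z-x$ and use $1/z\le(1+\eta)/(z+1)$. These terms sum to at most
$$(1+\eta)\int_0^\infty\frac{\mathrm dy}{(s+y)\sqrt y}=\frac{(1+\eta)\pi}{\sqrt s}.$$
There are at most $\min(k,\eta s)\le\sqrt{k\eta s}$ terms with $z<s$, each at most $(1+\eta)/(s\sqrt k)$. The whole sum is thus at most $1/(c\sqrt s)$. Hence $\rho_{\nu^{(l)}}(k)\le r_k$.

Next, $w_{\nu^{(l)}}(n)=\mathrm E|\{1,\dots,n\}-C_l|/\mathrm E|C_l|$. Passing from $l$ to $l+1$ multiplies the denominator by $1+q_l$ and the numerator by at most $1+q_l$. So for $m_j\le n<m_{j+1}$ and $l\ge j$,
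$$w_{\nu^{(l)}}(n)\le w_{\nu^{(j)}}(n)\le2n\prod_{i<j}(1+q_i)^{-1}.$$
We have $\log(1+q_i)\ge(1-\eta)c_i\log\Lambda$, and the sum of $r_k/k$ over $m_{i+1}<k\le m_{i+2}$ is at most $r_{m_{i+1}}\log(D\Lambda)$. Therefore
$$\sum_{i<j}\log(1+q_i)\ge(1-\eta)^2c\,\frac{\log\Lambda}{\log(D\Lambda)}\sum_{k\le n}\frac{r_k}k-O(1).$$
Choosing $D$ and then $\Lambda$ large brings the coefficient as close to $1/\pi$ as we wish. By (2.4), this gives the required bound on $w_{\nu^{(l)}}(n)$ for $l\ge j$.

Finally, each $\nu^{(l)}$ gives mass one to each of the compact open sets $\{t\in K\}$, and these sets cover $\{0,1\}^{\mathbb Z}\setminus\{\emptyset\}$. A subsequence therefore converges vaguely to a cluster measure $\nu$. Each instance of the two bounds involves finitely many coordinates, so it passes to the limit. □

## 4 Lower bounds for maxima

We begin with an inequality that needs neither stationarity nor decay of correlations.

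**THEOREM 4.1.** *Let $A_1,\dots,A_n$ be events such that, for each $j$, the maximal correlation of $\sigma(A_i:i\le j)$ and $\sigma(A_i:i>j)$ is at most $r$. For $0<b<1$, put $\kappa=1/(1-b)$ and $z=\{\sum_i\Pr(A_i)^\kappa\}^{1/\kappa}$. Then*
$$\Pr(A_1\cup\dots\cup A_n)\ge\{R(b)-r\}\,\frac z{R(b)+z}.$$

*Proof.* Write $p_i=\Pr(A_i)$, which we may assume positive, and let $P$ be the probability of the union. Put $t_i=\sum_{j<i}p_j^\kappa$ and $L=\sum_jp_j^\kappa$. Consider the random set $K=\{t_i:A_i\text{ occurs}\}$.

For $t\in(0,L)$ different from all $t_i$, let $U_t$ be the distance from $t$ to the nearest point of $K$ on its left, raised to the power $(b-1)/2$. Put $U_t=0$ if there is no such point. Define $V_t$ in the same way on the right. By (2.2),
$$\mathrm E[U_tV_t]\le\tfrac12(r+P)\,\mathrm E[U_t^2+V_t^2]. \tag{4.1}$$

Let $Y$ be the sum of the $b$th powers of the gaps between consecutive points of $K$, and let $Y'=Y+L^b\mathbf 1(K\ne\emptyset)$. Integrating over each gap and using (2.3),
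$$\int_0^LU_tV_t\,\mathrm dt=\frac{R(b)}bY,\qquad\int_0^LU_t^2\,\mathrm dt\le\frac{Y'}b,\qquad\int_0^LV_t^2\,\mathrm dt\le\frac{Y'}b.$$
Hence (4.1) gives $R(b)\mathrm E[Y]\le(r+P)\mathrm E[Y']$, that is,
$$\{R(b)-r-P\}\,\mathrm E[Y']\le R(b)PL^b.$$
Every point $t_i$ of $K$ except the last is followed by a gap of at least $p_i^\kappa$, and for the last one $p_i^\kappa\le L$. Therefore $\mathrm E[Y']\ge\sum_ip_i^{1+\kappa b}=L$. As $L^{1-b}=z$, we get $\{R(b)-r-P\}z\le R(b)P$; this is trivial if the left side is negative. Rearranging completes the proof. □

**COROLLARY 4.2.** *Let $0<r<1$. Suppose that, for some $k$ and all $j$, the maximal correlation of $\sigma(A_i:i\le j)$ and $\sigma(A_i:i\ge j+k)$ is at most $r$. If*
$$\sum_{i\ge1}\Pr(A_i)^\kappa=\infty\quad\text{for some }\kappa>\frac1{1-\gamma(r)},$$
*then almost surely infinitely many $A_i$ occur. The statement is false for every $0<\kappa<1/\{1-\gamma(r)\}$.*

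*Proof.* By passing to a residue class we may take $k=1$. Let $b=1-1/\kappa$, so that $R(b)>r$. Apply Theorem 4.1 to $A_m,\dots,A_n$, and let $n$ and then $m$ tend to infinity. This shows that $A=\limsup A_i$ has probability at least $R(b)-r$. The event $A$ belongs to every future $\sigma$-field, and $\Pr[A\mid\sigma(A_1,\dots,A_j)]\to\mathbf 1_A$ in $L^2$. Since $r<1$, this forces $\Pr(A)=1$.

For the last assertion, take the sequence of Case 1 of Theorem 3.3 with $r_k\equiv r$, and let $A_i=\{X_i>i^{1/\kappa}\}$. Then $\Pr(A_i)^\kappa\sim1/i$. The union of the $A_i$ over $2^j\le i<2^{j+1}$ has probability at most $w_\nu(2^j)2^{-j/\kappa}$, which is summable by (3.5). □

To exploit a decaying rate we need a version of (4.1) with a gap between past and future. We return to the notation of section 2.

**LEMMA 4.3.** *For every stationary sequence, every $k\ge1$ and every $g\ge0$ supported on $\{0,\dots,n-1\}$,*
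$$\sum_{x,y}f(x+y+k)g(x)g(y)\le\rho(k)\sum_xG(x)g(x)^2+p\Big\{\sum_xG(x)g(x)\Big\}^2.$$
*The last term is at most $P_n\sum_xG(x)g(x)^2$.*

*Proof.* Define $B^\pm$ by (3.4) for $K=\{t:X_t>u\}$. By (2.1), each takes the value $x$ with probability $pG(x)$. The event that $-x$ and $k+y$ are consecutive points of $K$ has probability $pf(x+y+k)$, and it implies $B^-=x$ and $B^+=y$. Apply (2.2) to $g(B^-)$ and $g(B^+)$, with $g(\infty)=0$, and divide by $p$. □

**THEOREM 4.4.** *For every rate $\{r_k\}$ and every $\varepsilon>0$ there is $c>0$ such that every stationary sequence with $\rho(k)\le r_k$ for all $k$ satisfies, for all $n$ and $u$,*
$$\Pr[M_n>u]\ge c\min\Big(1,\ n\{1-F(u)\}\,\mathrm e^{-(1+\varepsilon)S(n)}\Big).$$

*Proof.* Suppose first that $r_\infty>0$. Choose $b<1$ with $\gamma(r_\infty)<b<(1+\varepsilon)\gamma(r_\infty)$, and then $k$ with $r_k<R(b)$. Apply Theorem 4.1 to the exceedances at times $1,1+k,1+2k,\dots$ up to $n$. Here $z\ge(n/k)^{1-b}p$, and $n^{-b}\ge\mathrm e^{-(1+\varepsilon)S(n)}$. The result follows.

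Now let $r_\infty=0$ and $\varepsilon<1$. Choose an integer $D\ge3$ such that
$$\sum_{x=m}^{j-m}\{x(j-x)\}^{-1/2}\ge(1-\varepsilon)\pi\qquad\text{whenever }m\ge1,\ j\ge(D-1)m. \tag{4.2}$$
This is possible by Riemann approximation of $\int_0^1\{t(1-t)\}^{-1/2}\mathrm dt=\pi$. Then choose an integer $\Lambda\ge2$ and $0<\eta<1/2$ with
$$1+\log(D\Lambda)\le(1+\varepsilon)\log\Lambda,\qquad(1-\eta)D^{-\eta}\ge1/(1+\varepsilon).$$
Below, $m_0$ is a large integer and $\delta>0$ is small, both depending only on $\varepsilon$ and the rate. Since $P_n\ge p$, we may assume that $n\ge Dm_0$ and $P_n\le\delta$; the other cases only affect $c$.

*Step 1: $G$ varies slowly.* Fix $k$ with $r_k\le\eta/4$. Two blocks of length $m$ at distance $k$ give $P_{2m+k}\ge2P_m-(r_k+P_m)P_m$. By (2.1), also $P_{2m+k}-P_m\le(m+k)pG(m)$. Put $\vartheta_m=P_m/(mp)$. If $\delta\le\eta/4$ and $m_0\ge2k/\eta$, it follows that
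$$(1-\eta)\vartheta_m\le G(m)\le\vartheta_m,\qquad m_0\le m\le n. \tag{4.3}$$
For these $m$,
$$\vartheta_{m+1}=\frac{m\vartheta_m+G(m)}{m+1}\ge\Big(1-\frac\eta{m+1}\Big)\vartheta_m\ge\Big(\frac m{m+1}\Big)^\eta\vartheta_m.$$
Consequently, for $m_0\le m\le m'\le n$,
$$G(m')\ge(1-\eta)(m/m')^\eta G(m),\qquad P_m\le(m/m')^{1/2}P_{m'}. \tag{4.4}$$

*Step 2: the loss over one range of scales.* Let $m\ge m_0$ and $D\Lambda m\le n$. Apply Lemma 4.3 with gap $m$ and $g(x)=x^{-1/2}\mathbf 1(m\le x<D\Lambda m)$. On the left, keep only return times in $(Dm,D\Lambda m]$. By (4.2) and then (4.4),
$$\begin{aligned}(1-\varepsilon)\pi\{G(Dm)-G(D\Lambda m)\}&\le(r_m+P_{D\Lambda m})\,G(m)\{1+\log(D\Lambda)\}\\&\le(1+\varepsilon)^2(r_m+P_{D\Lambda m})\,G(Dm)\log\Lambda.\end{aligned}$$
Now $1-t\ge\mathrm e^{-(1+\varepsilon)t}$ for small $t\ge0$. So if $r_{m_0}+\delta$ is small enough,
$$\frac{G(D\Lambda m)}{G(Dm)}\ge\exp\{-\lambda(r_m+P_{D\Lambda m})\log\Lambda\},\qquad\lambda=\frac{(1+\varepsilon)^3}{(1-\varepsilon)\pi}. \tag{4.5}$$

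*Step 3: iteration.* Let $m_j=m_0\Lambda^j$, and let $l$ be the largest index with $Dm_l\le n$. Multiply (4.5) over $m=m_0,\dots,m_{l-1}$. By (4.4), $\sum_{j<l}P_{Dm_{j+1}}\le1/(1-\Lambda^{-1/2})$. For $j\ge1$, monotonicity gives $r_{m_j}\log\Lambda\le\sum_{m_{j-1}\le k<m_j}r_k/k$. By (4.3), $G(Dm_0)\ge1/(2Dm_0)$. Hence
$$P_n\ge Dm_l\,p\,G(Dm_l)\ge c\,np\exp\Big\{-\lambda\sum_{k\le n}\frac{r_k}k\Big\}.$$
Since $\lambda\to1/\pi$ as $\varepsilon\to0$, the theorem follows from (2.4). □

## 5 The worst case for two mixing rates

Theorems 3.3 and 4.4 give matching exponents when only $\rho$ is constrained. A bound on $\alpha$ or $\beta$ also limits how long a cluster can last. Its effect is to stop the sum $S$ at the horizon $N_n$ of (1.1).

**THEOREM 5.1.** *Let $\{a_k\}$ be positive and non-increasing, and let $\{r_k\}$ be a rate with $\sum r_k/k=\infty$. Let $\varepsilon>0$.*

*(i) For every $\tau\ge1$ there is $n_0$ such that every stationary sequence with $\alpha(k)\le a_k$ and $\rho(k)\le r_k$ for all $k$ satisfies*
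$$\Pr[M_n>u]\ge\mathrm e^{-(1+\varepsilon)S(N_n)}\qquad\text{if }n\ge n_0\text{ and }n\{1-F(u)\}\ge1/\tau.$$

*(ii) There is a stationary sequence with unit Fréchet margins, with $\beta(k)\le a_k$ and $\rho(k)\le r_k$ for all $k$, such that for every $\tau\ge1$ and all large $n$,*
$$\Pr[M_n>u]\le\mathrm e^{-(1-\varepsilon)S(N_n)}\qquad\text{if }n\{1-F(u)\}\le\tau.$$
*In particular, its extremal index exists and is zero.*

*Proof.* Write $N=N_n$ and $V(k)=k\mathrm e^{-S(k)}$. Since every $a_k$ is positive, $N\to\infty$ and so $S(N)\to\infty$. It therefore suffices to prove both bounds for $\varepsilon<1/2$, up to constant factors and with a fixed multiple of $\varepsilon$ in the exponent.

Put $d=\{1-\gamma(r_\infty)\}/2>0$. For all large $k$ and all $m\ge k$,
$$S(m)-S(k)\le\gamma(r_k)\log(m/k),\qquad V(m)\ge(m/k)^dV(k). \tag{5.1}$$

(i) We first show that, for $m\le n$,
$$P_m\ge4\alpha(m)\quad\text{implies}\quad P_n\ge\min\Big(\frac12,\frac{nP_m}{16m}\Big). \tag{5.2}$$
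The interval $[1,n]$ contains at least $n/(4m)$ blocks of length $m$, separated by gaps of length $m$. For each block, consider the event that it contains an exceedance and no later block does. These events are disjoint. If $P_n\le1/2$, each has probability at least $P_m(1-P_n)-\alpha(m)\ge P_m/4$. This proves (5.2).

Take $m=n\wedge\lceil N\mathrm e^{\varepsilon S(N)}\rceil$. By (5.1), $S(m)\le(1+\varepsilon)S(N)+\log2$. Theorem 4.4, with $\varepsilon'=\varepsilon d/4$ in place of $\varepsilon$, gives
$$P_m\ge\frac{c\,m}{\tau n}\,\mathrm e^{-(1+\varepsilon')S(m)}=\frac{c\,V(m)}{\tau n}\,\mathrm e^{-\varepsilon'S(m)}. \tag{5.3}$$
If $m=n$, this is the required bound. If $m<n$, then $N<n$, so $V(N)\ge na_N$. By (5.1) and (5.3),
$$P_m\ge c'a_N\,\mathrm e^{\varepsilon dS(N)/2}\ge4a_N\ge4\alpha(m)$$
for large $n$. Now (5.2) and (5.3) give $P_n\ge c''\mathrm e^{-(1+\varepsilon)^2S(N)}$. None of the constants depends on the sequence or on $u$.

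(ii) Take $\nu$ from Theorem 3.3, with $\varepsilon d$ in place of $\varepsilon$, and write $w=w_\nu$. For an integer $L\ge1$, define a measure on non-empty sets by
$$\nu^{[L]}=\frac1L\sum_{i\in\mathbb Z}\nu\big(K\cap(i,i+L]\in\cdot\,\big).$$
This is a cluster measure. Applying (3.1) in each window $(i,i+L]$, and then the Cauchy–Schwarz inequality in $i$, gives $\rho_{\nu^{[L]}}(k)\le r_k$. Counting the windows that meet $[1,n]$ gives
$$w_{\nu^{[L]}}(n)\le\frac{n+L}L\,w(n\wedge L)\le2n\,\frac{w(n\wedge L)}{n\wedge L}. \tag{5.4}$$
The sets meeting both $(-\infty,0]$ and $[k,\infty)$ have $\nu^{[L]}$-mass at most $w(L)\mathbf 1(L>k)$.

For $v>0$, let $L(v)$ be the largest $2^j$, $j\ge1$, such that
$$4j^2\,v\,w(2^j)\le a_{2^j}, \tag{5.5}$$
and let $L(v)=1$ if there is none. Define $\{X_t\}$ by (3.2) with $\nu_v=\nu^{[L(v)]}$. Lemma 3.1 gives $\rho(k)\le r_k$.

To bound $\beta(k)$, consider the Poisson points whose sets meet both $(-\infty,0]$ and $[k,\infty)$. When computing the future, replace them by an independent copy. This makes past and future independent, and it changes nothing if both collections are empty. Thus
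$$\beta(k)\le2\int_0^\infty w(L(v))\mathbf 1\{L(v)>k\}\,\mathrm dv\le\sum_{j:\,2^j>k}\frac{a_{2^j}}{2j^2}\le a_k.$$

It remains to estimate the maximum. Let $\ell$ be the largest power of two not exceeding $(N-1)\mathrm e^{-\varepsilon S(N)}(\log N)^{-3/d}$. Since $S(N)\le1+\log N$, we have $\ell\ge N^{1/3}$ for large $n$. By the definition of $N$, $V(N-1)<na_{N-1}\le na_\ell$. So (5.1) gives
$$w(\ell)\le CV(\ell)\,\mathrm e^{\varepsilon dS(\ell)}\le\frac{CV(N-1)}{(\log N)^3}\le\frac{Cna_\ell}{(\log N)^3}.$$
For large $n$, therefore, (5.5) holds with $2^j=\ell$ for every $v\le2\tau/n$, and so $L(v)\ge\ell$ for these $v$. Also $1/u\le2\tau/n$. By (3.3), (5.4) and the monotonicity of $w(k)/k$,
$$\Pr[M_n>u]\le4\tau\,w(\ell)/\ell\le4\tau C\,\mathrm e^{-(1-\varepsilon)S(\ell)}.$$
Finally, $\gamma(r_\ell)\le S(\ell)/\log\ell\le3S(N)/\log N$. By (5.1),
$$S(N)-S(\ell)\le\varepsilon S(N)+\gamma(r_\ell)\,O(\log\log N)=\{\varepsilon+o(1)\}S(N).\qquad□$$

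Taking $\tau=1$ proves (1.2). We can now say exactly which rates exclude a zero extremal index.

**COROLLARY 5.2.** *Let $a_k>0$ and $r_k\in[0,1]$ be non-increasing. Consider the stationary sequences that possess an extremal index and satisfy $\beta(k)\le a_k$ and $\rho(k)\le r_k$ for all $k$. If $\sum r_k/k<\infty$, their extremal indices are bounded below by a positive constant depending only on $\{r_k\}$. If $\sum r_k/k=\infty$, one of them has extremal index zero. The same holds with $\alpha$ in place of $\beta$.*

*Proof.* In the first case $S$ is bounded, and Theorem 4.4 gives $1-\mathrm e^{-\theta}\ge c>0$. In the second case, apply Theorem 5.1(ii) to the rate $\min(r_k,1/2)$. □

**EXAMPLE 5.3.** Let $0<r<1$, $g=\gamma(r)$ and $A,c>0$. The table shows the infimum in (1.2), up to a term $o(1)$ in each exponent.

| | $a_k=1$ | $a_k=k^{-A}$ | $a_k=\mathrm e^{-k}$ |
|---|---|---|---|
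| $r_k=r$ | $n^{-g}$ | $n^{-g/\max(1,\,1+A-g)}$ | $(\log n)^{-g}$ |
| $r_k\sim c/\log k$ | $(\log n)^{-c/\pi}$ | $(\log n)^{-c/\pi}$ | $(\log\log n)^{-c/\pi}$ |

## 6 Moments of hitting times

So far only the increasing branch of $R$ has been used. The decreasing branch controls unusually long waits. Let $\mu(u)=\inf\{n:P_n\ge1/2\}$ be the median of $T(u)$.

**THEOREM 6.1.** *Let $s>0$. If a stationary sequence satisfies $\rho_\infty<R(1+s)$, then there is a constant $C$ such that*
$$\mathrm E[T(u)^s]\le C\mu(u)^s<\infty\qquad\text{whenever }F(u)<1.$$
*On the other hand, there is a stationary sequence with continuous margins, $\beta(k)\to0$, extremal index one and $\rho_\infty=R(1+s)$, for which $\mathrm E[T(u)^s]=\infty$ for every $u\ge0$.*

*Proof.* Choose $k$ with $r=\rho(k)<R(1+s)$, and put $\delta=\{R(1+s)-r\}/4$. Considering two blocks without exceedances gives
$$1-P_{2n+k}\le(1-P_n)\{1-(1-r)P_n\}. \tag{6.1}$$
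Iterating (6.1) shows that $T<\infty$ almost surely. It also gives $m\le C_1\mu(u)$ with $\Pr[T>m]\le\delta/2$, where $C_1$ does not depend on $u$.

Let $0<t\le s$, and put
$$g(x)=(x+1)^{t/2},\qquad\Phi(j)=\sum_{x=0}^{j-1}g(x)^2,\qquad W(n)=\mathrm E[T^t;T\le n].$$
By (2.1),
$$W(n)=p\sum_{x<n}G(x)g(x)^2=p\sum_{j\le n}f(j)\Phi(j)+pG(n)\Phi(n).$$
By (2.3), the ratio of $\sum_{x+y=j-k}g(x)g(y)$ to $\Phi(j)$ tends to $R(1+t)\ge r+4\delta$ as $j\to\infty$. Hence this sum is at least $(r+3\delta)\Phi(j)-C_2$ for all $j\ge1$, where $C_2$ does not depend on $u$.

Apply Lemma 4.3 to the restriction of $g$ to $\{0,\dots,n-1\}$. Keep only return times $j\le n$ on the left, and multiply by $p$. Since $r+3\delta\le1$, the result is
$$3\delta W(n)\le C_2+pG(n)\Phi(n)+\big(\mathrm E[T^{t/2};T\le n]\big)^2.$$
The middle term is at most $n\{W(n+1)-W(n)\}$. Splitting at $m$ and using the Cauchy–Schwarz inequality bounds the last term by $2m^t+\delta W(n)$. Therefore
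$$2\delta W(n)\le C_2+2m^t+n\{W(n+1)-W(n)\}. \tag{6.2}$$

Suppose that $T$ has a finite moment of order $\max(t-\delta/2,0)$. Then $W(n)=O(n^{\delta/2})$. It follows that $n\{W(n+1)-W(n)\}\le\delta W(n)$ for infinitely many $n$, since otherwise $W(n)$ would grow at least like $n^\delta$. Using (6.2) along these $n$ gives $\mathrm E[T^t]\le(C_2+2m^t)/\delta$. Starting from order zero, we reach $t=s$ in finitely many steps. This proves the first assertion.

For the second, put $b=1+s$. Let $K$ be a stationary renewal set whose gaps have tail $G(x)=(x+1)^{-b}$ and masses $f(j)\le bj^{-b-1}$. The mean gap is finite. Write $B_k^+$ for the variable $B^+$ in (3.4). Then $\{B^+_k\}$ is an irreducible, aperiodic, positive recurrent Markov chain. Let $Q$ be its transition operator. Its stationary law $\lambda$, which is also the law of $B^-$, is proportional to $G$.

On $L^2(\lambda)$, consider the self-adjoint contraction
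$$Hh(x)=\mathrm E[h(B_1^+)\mid B^-=x]=\frac1{G(x)}\sum_{y\ge0}f(x+y+1)h(y).$$
By the renewal property, the coefficient $\rho(k)$ of the indicator sequence of $K$ is at most the norm of $HQ^{k-1}$ on centred functions. For $\psi(x)=(x+1)^{(b-1)/2}$, Riemann approximation and (2.3) give
$$\frac{H\psi(x)}{\psi(x)}\le b\,(x+1)^{(b+1)/2}\sum_{y\ge0}\frac{(y+1)^{(b-1)/2}}{(x+y+1)^{b+1}}\to R(b),\qquad x\to\infty.$$
Let $H_L$ be obtained from $H$ by setting its first $L$ rows and columns to zero. Given $\varepsilon>0$, the Cauchy–Schwarz argument of Lemma 3.2 gives $\|H_L\|\le R(b)+\varepsilon$ for large $L$.

The operator $H-H_L$ has finite rank. By the convergence theorem for the reversed chain, $(Q^*)^kh\to\lambda(h)$ in $L^2(\lambda)$ for every $h$. Hence the norm of $(H-H_L)Q^{k-1}$ on centred functions tends to zero, and $\rho_\infty\le R(b)$.

Let $\{\xi_n\}$ be independent standard exponential variables, independent of $K$. Put $X_n=\xi_n$ for $n\in K$ and $X_n=-\xi_n$ otherwise. By the Csáki–Fischer theorem this sequence still has $\rho_\infty\le R(b)$, and it inherits $\beta(k)\to0$ from the chain. For $u\ge0$,
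$$\Pr[M_n\le u]=\mathrm E\big[(1-\mathrm e^{-u})^{|K\cap[1,n]|}\big],$$
so the ergodic theorem gives $\theta=1$. However, $T(u)\ge1+B_1^+$, and $\mathrm E[(1+B_1^+)^s]$ is a positive multiple of $\sum_x(x+1)^{-1}=\infty$. The first assertion now forces $\rho_\infty=R(b)$. □

We close with two consequences for the way a sequence explores its tail. The first concerns the mean delay, through which Roberts *et al.* (2006) interpreted the extremal index. The second bounds the extent to which a sample can look lighter-tailed than its marginal distribution.

**COROLLARY 6.2.** *Let $\{X_n\}$ be stationary.*

*(i) If $\rho_\infty<\pi/4$, the extremal index is $\theta>0$, and $n\{1-F(u_n)\}\to1$, then $\mathrm E[T(u_n)]/n\to1/\theta$. This can fail when $\rho_\infty=\pi/4$.*

*(ii) If $\rho_\infty<1$ and $1-F(u)=u^{-1/\xi+o(1)}$ as $u\to\infty$ for some $\xi>0$, then almost surely*
$$\{1-\gamma(\rho_\infty)\}\,\xi\le\liminf_{n\to\infty}\frac{\log M_n}{\log n}\le\limsup_{n\to\infty}\frac{\log M_n}{\log n}\le\xi.$$
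*The lower bound is attained for every value of $\rho_\infty$ in $[0,1)$.*

*Proof.* (i) For any levels $u$ and $v$ we have $|\Pr[M_m\le u]-\Pr[M_m\le v]|\le m|F(u)-F(v)|$. Taking $m=\lfloor nx\rfloor$, the definition of $\theta$ gives $\Pr[T(u_n)>nx]\to\mathrm e^{-\theta x}$ for $x>0$. In particular $\mu(u_n)=O(n)$. Since $R(2)=\pi/4$, Theorem 6.1 applies with some $s>1$, so $T(u_n)/n$ is uniformly integrable. The counterexample is that of Theorem 6.1 with $s=1$.

(ii) The upper bound follows from $P_n\le np$ and the first Borel–Cantelli lemma along powers of two.

For the lower bound, let $\gamma(\rho_\infty)<b<1$ and choose $k$ with $\rho(k)<R(b)$. Theorem 4.1, applied to every $k$th observation, bounds $P_n$ away from zero for $n=k\lceil p^{-1/(1-b)}\rceil$. By (6.1), $\mu(u)\le Cp^{-1/(1-b)}$. Let $0<\xi'<(1-b)\xi$. Theorem 6.1 with a small $s$, together with Markov's inequality, gives $\Pr[M_n\le n^{\xi'}]=O(n^{-\delta})$ for some $\delta>0$. Apply the Borel–Cantelli lemma along powers of two again.

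For attainment with $0<r<1$, take the $\xi$th power of the sequence in Case 1 of Theorem 3.3 with $r_k\equiv r$. Then $M_n^{1/\xi}/w_\nu(n)$ is unit Fréchet for every $n$. By (3.5) and the same Borel–Cantelli argument, $\log M_n/\log n\to\{1-\gamma(r)\}\xi$ almost surely. We know that $\rho_\infty\le r$, and the lower bound just proved forces equality. For $r=0$, take independent variables. □
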